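# Online Nonconvex Optimization With Switching Costs: What Extra Servers Can and Cannot Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online optimization with switching costs, no single server is competitive once the cost functions may have two separate valleys. We ask when finitely many online servers can compete with one offline server, with a ratio independent of the number of requests. We give a deterministic algorithm for lower semicontinuous functions on $\mathbb R^d$ with at most $m$ quasiconvex pieces. Its number of servers and its ratio depend only on $m$ and $d$. In contrast, no finite number of servers suffices, even with randomization, for planar Lipschitz functions that become convex after adding an arbitrarily small quadratic. We deduce a classification for request families generated from one compact set by affine maps, convex cuts and convex thickenings. If the set is planar and semialgebraic, or is a $C^2$ domain in any dimension $d\ge2$, then finitely many servers suffice exactly when it is a finite union of convex sets.

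**Keywords and phrases** Online algorithms, switching costs, resource augmentation, weak ε-nets

## 1 Introduction

We study the following problem in Euclidean space $\mathbb R^d$. An online algorithm controls $k$ servers, which start at the origin. At time $t$ it is shown a function $f_t:\mathbb R^d\to[0,\infty]$, always assumed lower semicontinuous and not identically infinite. It then moves its servers to locations $x_t^1,\dots,x_t^k$, and pays the move cost and hit cost
$$M_t=\sum_{j=1}^k|x_t^j-x_{t-1}^j|,\qquad H_t=\min_j f_t(x_t^j).$$
Let OPT be the least total cost of a *single* server that knows all the functions in advance. The algorithm is $c$-competitive if its expected cost is at most $c\cdot\mathrm{OPT}$ plus a constant. A request for a closed set $K$ means the function that is $0$ on $K$ and $\infty$ elsewhere.

### 1.1 Motivation and Related Results

The case of one server and convex functions is well understood. Bansal et al. [5], motivated by rightsizing data centers, gave a 2-competitive algorithm on the line, which is optimal [3]. In $\mathbb R^d$ the ratio is $O(d)$ [4, 20], and this is tight [11].

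Natural features of the application destroy convexity. If an operator may use the cheapest of several operating modes, the cost is a minimum of convex functions. Capped penalties make it merely quasiconvex, and economies of scale add a concave term. The question of which request families admit competitive algorithms goes back to Friedman and Linial [14].

Some nonconvex families are known to do so. These include functions with suitable growth around a minimizer [9, 18], finite sets of bounded size (see [13]), clustering costs [12], and the requests of the generalized $k$-server problem [10]. The result closest to ours is negative. Bubeck, Rabani and Sellke [9, Lemma 2.3] show that no randomized algorithm with one server is competitive for unions of two intervals in $[0,1]$. General algorithms for metrical task systems [7] apply after discretization, but their ratios grow with the number of points.

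A classical response to such a lower bound is to give the online algorithm more servers [21]. Here this means maintaining $k$ configurations, paying for the movement of all of them, and using the best one for each request.

### 1.2 Our Results

**A Competitive Algorithm.** For a set $K$, write $\omega(K)\le m$ if among any $m+1$ points of $K$, some two are joined by a segment contained in $K$. This is a classical relaxation of convexity [17]. For a function, write $\omega(f)\le m$ if every sublevel set $\{f\le a\}$ has this property. By the pigeonhole principle, this holds for every minimum of $m$ quasiconvex functions. In particular it holds for functions that are convex on each of $m$ convex pieces.

► **Theorem 1.1.** *For all $d,m\ge1$ there is a deterministic algorithm with $k\le(6dm^2)^{4^d}$ servers for functions on $\mathbb R^d$ with $\omega(f_t)\le m$. Its total hit cost is at most $2\cdot\mathrm{OPT}$, and its total move cost is at most $2^{O(d)}k^2\cdot\mathrm{OPT}$.*

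The functions need not be bounded or Lipschitz. We have not optimized $k$, and we make no claim about running time.

The plan of the proof is that of [5]: maintain a probability distribution, and then round it deterministically. For nonconvex costs the movement of the distribution cannot be controlled in the earthmover distance, so we use a weaker distance. Section 2 gives a rounding that is Lipschitz in this distance, and Section 3 gives the fractional algorithm.

**A Lower Bound for Any Number of Servers.** One might expect Theorem 1.1 to extend to all requests of bounded description complexity. It fails already for planar sets with one parabolic side. Fix a continuous function $w$ on $[0,1]$ with $x^2\le w(x)\le2x^2$. A *horn* is a set
$$\{(x,y):\ \alpha\le x\le\beta,\ \ 0\le y/\eta-\sigma x\le w(x)\},\tag{1}$$
where $0<\alpha\le\beta\le1$, $|\sigma|\le1$ and $0<\eta\le1/2$.

► **Theorem 1.2.** *For every $k$, no randomized algorithm with $k$ servers is competitive for horns, even against an oblivious adversary. For every $\gamma>0$, the same holds for 16-Lipschitz functions $f:\mathbb R^2\to[0,\infty)$ such that $f+\gamma|\cdot|^2$ is convex.*

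**A Classification.** For a nonempty compact set $F\subset\mathbb R^d$, let $\mathcal C(F)$ be the smallest family that contains $F$ and is closed under three operations that preserve convexity:

- applying an invertible affine map;
- adding a compact convex set, in the Minkowski sense;
- taking a nonempty intersection with a closed convex set.

► **Theorem 1.3.** *Let $F$ be a nonempty compact semialgebraic subset of $\mathbb R^2$, or a compact domain with $C^2$ boundary in $\mathbb R^d$, $d\ge2$, not necessarily connected. For requests from $\mathcal C(F)$:*

1. *If $F$ is convex, there is a competitive algorithm with one server.*
2. *If $F$ is a nonconvex finite union of convex sets, there is a competitive algorithm with finitely many servers, but none with one server.*
3. *Otherwise there is no competitive algorithm with any finite number of servers.*

*The algorithms are deterministic, and the lower bounds allow randomization.*

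Theorems 1.2 and 1.3 are proved in Section 4.

## 2 Reduction From Fractional to Deterministic

All distributions in this paper have a finite first moment. For distributions $p,p'$ on $\mathbb R^d$, define
$$\|p-p'\|=\sup\Big\{\Big|\int u\,dp-\int u\,dp'\Big|:\ u\text{ is convex and 1-Lipschitz}\Big\}.$$
Without the word "convex", this would be the earthmover distance.

► **Theorem 2.1.** *Let $d,m\ge1$ and $0<\varepsilon\le1$. There are $k\le(3dm^2/\varepsilon)^{4^d}$ maps $y_1,\dots,y_k$ from distributions on $\mathbb R^d$ to $\mathbb R^d$ such that:*

*(a) every closed set $K$ with $\omega(K)\le m$ and $p(K)\ge\varepsilon$ contains some $y_j(p)$;*

*(b) $|y_j(p)-y_j(p')|\le2^{O(d)}k\,\|p-p'\|$;*

*(c) every $y_j$ sends the point mass at the origin to the origin.*

For $m=1$, property (a) says that the points form a weak ε-net. We use the idea, from Alon et al. [1], of intersecting segments with quantile hyperplanes and recursing on the dimension. The additional work lies in obtaining (b).

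Let $R_i:(0,1)\to\mathbb R$ be the quantile function of the $i$th coordinate under $p$. For an integer $n$ and $1\le l\le n$, put
$$q_{il}(p)=n\int_{(l-1)/n}^{l/n}R_i(s)\,ds.$$

► **Lemma 2.2.** *We have $|q_{il}(p)-q_{il}(p')|\le2n\|p-p'\|$. If $X,Y$ are independent samples from $p$, then for each $i$, with probability at least $1-2/n$, some $q_{il}(p)$ lies in the closed interval between $X_i$ and $Y_i$.*

**Proof.** For $0\le\lambda\le1$ we have the standard identity [19]
$$\int_\lambda^1R_i(s)\,ds=\inf_{z\in\mathbb R}\big((1-\lambda)z+\mathbb E(X_i-z)_+\big).$$
The function $x\mapsto(x_i-z)_+$ is convex and 1-Lipschitz. So this integral changes by at most $\|p-p'\|$ when $p$ is replaced by $p'$, which gives the first claim.

Since $R_i$ is nondecreasing, $q_{il}<R_i(s)<q_{i,l+1}$ implies $(l-1)/n<s<(l+1)/n$. Thus each open gap between consecutive points $q_{il}$ has mass at most $2/n$, and likewise for the two unbounded gaps. The second claim fails only when $X_i$ and $Y_i$ lie in the same gap. ◀

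Next we need a well-behaved formula for the point where a segment crosses a hyperplane. Let $\Gamma=\{(a,b,c):a,b\ge0,\ |c|\le a+b\}$.

► **Fact 2.3.** *There are an absolute constant $L$ and an $L$-Lipschitz function $g:\mathbb R^3\to\mathbb R$ such that $g(0)=0$, $g(a,b,c)=ac/(a+b)$ on $\Gamma\setminus\{0\}$, and both functions $L|v|\pm g(v)$ are convex.*

**Proof.** Take a smooth function $\chi$ on the unit sphere that equals 1 on $\Gamma$ and is supported in $\{a+b>0\}$. For $v=(a,b,c)$, put $g(v)=\chi(v/|v|)\,ac/(a+b)$, extended by zero. This function is smooth away from the origin and positively homogeneous of degree one. Hence its gradient is bounded, and its Hessian annihilates $v$ and has norm $O(1/|v|)$.

The Hessian of $|v|$ is $1/|v|$ times the projection onto $v^\perp$. For large $L$, the functions $L|v|\pm g(v)$ are therefore convex on every line that avoids the origin. By continuity they are convex on all lines. ◀

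For a coordinate $i$, points $X,Y\in\mathbb R^d$ and $q\in\mathbb R$, let
$$v_j=(q-X_i,\ Y_i-q,\ Y_j-X_j),\qquad T_i(X,Y,q)=\big(X_j+g(v_j)\big)_{j\ne i}\in\mathbb R^{d-1}.$$
We identify $\mathbb R^{d-1}$ with the hyperplane $\{x_i=q\}$. Suppose that
$$X_i\le q\le Y_i\quad\text{and}\quad|Y_j-X_j|\le Y_i-X_i\ \text{ for all }j.\tag{2}$$
Then every $v_j$ lies in $\Gamma$, so $T_i(X,Y,q)$ is the point where the segment $[X,Y]$ meets this hyperplane. Let $p^{i,q}$ be the law of $T_i(X,Y,q)$ for independent samples $X,Y$ from $p$.

► **Lemma 2.4.** $\|p^{i,q}-(p')^{i,q'}\|\le O(d)\big(\|p-p'\|+|q-q'|\big)$.

**Proof.** The map $T_i$ is $O(d)$-Lipschitz in all its arguments, so it suffices to treat $q=q'$. We use Hartman's composition argument [15]. Put $h(X,Y)=L\sum_{j\ne i}|v_j|$, which is convex and $O(d)$-Lipschitz. By Fact 2.3, $\xi\cdot T_i+h$ is convex in $(X,Y)$ whenever $|\xi|\le1$.

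Let $u$ be convex and 1-Lipschitz. It is a supremum of affine functions with gradients $|\xi|\le1$, so $u\circ T_i+h$ is convex. Hence $u\circ T_i$ is a difference of two convex $O(d)$-Lipschitz functions of $(X,Y)$. Change the law of $X$ from $p$ to $p'$, and then that of $Y$. Each step changes the expectation of each of these two functions by $O(d)\|p-p'\|$. ◀

**Proof of Theorem 2.1.** We use induction on $d$. In dimension zero we take the only point. For $d\ge1$, put
$$n=\Big\lceil\frac{4dm^2}{\varepsilon^2}\Big\rceil,\qquad\varepsilon'=\frac{\varepsilon^4}{20d^2m^4}.$$
For each $i\le d$ and $l\le n$, let $q=q_{il}(p)$. Apply the construction for dimension $d-1$ and threshold $\varepsilon'$ to $p^{i,q}$, and place the resulting points in the hyperplane $\{x_i=q\}$. Property (c) is immediate.

For (a), draw $m+1$ independent points from $p$ conditioned on $K$. Some two span a segment in $K$, so by symmetry a given pair does so with probability at least $1/\binom{m+1}2\ge1/m^2$. Thus independent samples $X,Y$ from $p$ satisfy $[X,Y]\subseteq K$ with probability at least $\varepsilon^2/m^2$.

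By Lemma 2.2, with probability at least $\varepsilon^2/m^2-2d/n\ge\varepsilon^2/(2m^2)$, this holds and in addition every coordinate $i$ has some $q_{il}$ between $X_i$ and $Y_i$. In that event, choose $i$ to maximize $|X_i-Y_i|$. Then (2) holds with some $q=q_{il}$, possibly after exchanging $X$ and $Y$.

Consequently, for some fixed $i$ and $l$, both (2) and $[X,Y]\subseteq K$ hold with probability at least $\varepsilon^2/(4m^2dn)\ge\varepsilon'$. The slice $K'=K\cap\{x_i=q\}$ then has $p^{i,q}(K')\ge\varepsilon'$. It is closed and has $\omega(K')\le m$, so by induction it contains one of our points.

Each level of the recursion multiplies the number of points by $dn$. By Lemmas 2.2 and 2.4, it multiplies the Lipschitz bound by $O(dn)$. This proves (b).

Finally, let $s=3dm^2/\varepsilon$. Then $dn\le s^2$, and the value of $s$ at the next level is at most $s^4$. Hence $k\le s^{2(1+4+\dots+4^{d-1})}\le s^{4^d}$. ◀

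## 3 The Algorithm $\mathcal F$ and its Analysis

The fractional algorithm $\mathcal F$ makes no convexity assumption on the requests. Let $\mathbb B$ be the open unit ball, and let $\theta$ be uniform in $\mathbb B$. The state of $\mathcal F$ is a bounded convex function $V_t$ on $\mathbb B$, with $V_0=0$. Its distribution $p_t$ is the law of $\nabla V_t(\theta)$. This has a finite first moment, because the variation of $V_t$ along any line is at most $2(\sup V_t-\inf V_t)$. We also write
$$W_t(x)=\sup_{\theta\in\mathbb B}\big(\theta\cdot x-V_t(\theta)\big).$$
This function is 1-Lipschitz and satisfies $W_t(x)\ge|x|-\sup V_t$.

> On request $f_t$:
>
> (i) Let $U_t(\theta)=\max_x\big(\theta\cdot x-W_{t-1}(x)-f_t(x)\big)$.
>
> (ii) Let $a_t$ be a median of the random variable $V_{t-1}(\theta)-U_t(\theta)$.
>
> (iii) Let $V_t=\max(V_{t-1}-a_t,\ U_t)$.

■ **Figure 1** The fractional algorithm $\mathcal F$.

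The maximum in (i) is attained, since the objective is upper semicontinuous and tends to $-\infty$ as $|x|\to\infty$. The function $U_t$ is convex, and $U_t\le V_{t-1}$ because $\theta\cdot x-W_{t-1}(x)\le V_{t-1}(\theta)$. Thus $V_t$ is convex, and
$$V_{t-1}-V_t=\min(a_t,\ V_{t-1}-U_t)\in[0,a_t].\tag{3}$$

Without the truncation in (iii), $V_t$ would be the conjugate of the work function, and the mean of $p_t$ would be Sellke's functional Steiner point [20]. A random linear tilt on the line appears earlier in [2].

Let $x_t^*$ be the location of the offline server, and let $H_t^*$ and $M_t^*$ be its hit and move costs. We use the potential function
$$\Phi_t(x)=W_t(x)+\mathbb E\,V_t(\theta).$$
It is nonnegative, because $W_t(x)+V_t(\theta)\ge\theta\cdot x$ and $\mathbb E\theta=0$. Also $\Phi_0(0)=0$. On the line it equals $\mathbb E|X-x|-\frac12\mathbb E|X-Y|$ for independent samples $X,Y$ from $p_t$. This is the potential of [5] with its first term halved.

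► **Lemma 3.1.** $\sum_ta_t\le2\cdot\mathrm{OPT}$.

**Proof.** For every $x$ and $\theta$,
$$V_t(\theta)\ge U_t(\theta)\ge\theta\cdot x-W_{t-1}(x)-f_t(x).$$
Hence $W_t(x)\le W_{t-1}(x)+f_t(x)$. By (3) and the choice of $a_t$, we have $\mathbb E\,V_t\le\mathbb E\,V_{t-1}-a_t/2$. Since $W_{t-1}$ is 1-Lipschitz,
$$\frac{a_t}2+\Phi_t(x_t^*)-\Phi_{t-1}(x_{t-1}^*)\le H_t^*+M_t^*.$$
Now sum over $t$. ◀

► **Lemma 3.2.** $p_t(\{f_t\le a_t\})\ge1/2$.

**Proof.** With probability at least $1/2$, we have $V_{t-1}(\theta)-U_t(\theta)\le a_t$ and $V_t$ is differentiable at $\theta$. Fix such a $\theta$, and let $x$ attain the maximum in (i).

The affine function $\theta'\mapsto\theta'\cdot x-W_{t-1}(x)-f_t(x)$ lies below $V_t$ and agrees with it at $\theta$. Therefore $\nabla V_t(\theta)=x$. Moreover,
$$f_t(x)=\theta\cdot x-W_{t-1}(x)-U_t(\theta)\le V_{t-1}(\theta)-U_t(\theta)\le a_t.$$
◀

The next lemma extends the usual Lipschitz estimate for the Steiner point from linear test functions to convex ones.

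► **Lemma 3.3.** $\|p_t-p_{t-1}\|\le d\,a_t$.

**Proof.** Let $u$ be convex and 1-Lipschitz. Let $V,V'$ be bounded convex functions on $\mathbb B$ whose difference $\varphi=V-V'$ takes values in $[0,a]$. We claim that
$$\mathbb E\,u(\nabla V)-\mathbb E\,u(\nabla V')\le da.\tag{4}$$
Applying this to $(V_{t-1},V_t)$ and to $(V_t+a_t,V_{t-1})$ proves the lemma.

Fix $r<1$, and suppose first that $u,V,V'$ are smooth. The vector field $\xi=(\nabla u)\circ\nabla V$ satisfies $|\xi|\le1$. Its divergence is the trace of the product of the Hessians of $u$ and $V$. Both are positive semidefinite, so $\operatorname{div}\xi\ge0$. With $\nu$ the outer unit normal,
$$\begin{aligned}
\int_{r\mathbb B}\big(u(\nabla V)-u(\nabla V')\big)&\le\int_{r\mathbb B}\xi\cdot\nabla\varphi\\
&=\int_{\partial(r\mathbb B)}\varphi\,\xi\cdot\nu-\int_{r\mathbb B}\varphi\operatorname{div}\xi\\
&\le a\cdot\frac dr\operatorname{vol}(r\mathbb B).
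\end{aligned}$$
The first inequality is convexity of $u$, and the equality is the divergence theorem. The last inequality uses $0\le\varphi\le a$.

In general, mollify $u$, $V$ and $V'$. This preserves the hypotheses on a neighborhood of the closure of $r\mathbb B$. The gradients converge boundedly and almost everywhere on $r\mathbb B$, so the bound passes to the limit. Letting $r\to1$ gives (4). ◀

**Proof of Theorem 1.1.** Take the maps of Theorem 2.1 with $\varepsilon=1/2$, and keep server $j$ at $y_j(p_t)$. By (c), the servers start at the origin. The set $\{f_t\le a_t\}$ is closed, so by Lemma 3.2 and (a) it contains a server. Thus $H_t\le a_t$. By (b) and Lemma 3.3, $M_t\le2^{O(d)}k^2a_t$. Lemma 3.1 completes the proof. ◀

## 4 Lower Bounds

We first prove a lower bound for an auxiliary game on the line, in which a request may have many components. We then simulate that game with horns.

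### 4.1 Lower Bound for the Toll Game

Fix $M>1$. A *toll* is a pair $(Q,a)$. Here $a>0$ is its amount, and $Q$ is a nonempty finite set of positive reals whose consecutive elements have ratio at least $M$. Its *zone* is $\bigcup_{q\in Q}[q,Mq]$.

On seeing a toll, the online algorithm moves its servers on the real line and pays for rightward movement only. It then pays $a$ unless some server is in the zone. The offline server starts and ends at 0, must occupy a point of $Q$ at each toll, and also pays for rightward movement only.

A *$(k,\rho,B)$-instance of value $v>0$* is a finitely supported distribution on finite sequences of tolls such that:

- every online algorithm with $k$ servers, from any starting position, pays at least $v$ in expectation;
- the expected offline cost is at most $\rho v$;
- every $Q$ has at most $B$ elements, and the amounts always sum to at most $Bv$.

The following way of handling an algorithm that abandons a subgame is similar to the escape option in [8].

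► **Fact 4.1.** *Take an instance of value $v$ for $k$ servers whose amounts always sum to at most $\tau$. Present $n$ independent copies to an algorithm with $k$ servers that may quit on seeing any toll, and pays nothing from then on. Its expected cost is at least $nv\Pr[\text{it never quits}]-\tau$.*

**Proof.** When the algorithm quits, let it finish the current copy without moving. This adds at most $\tau$. Now every copy that it starts costs at least $v$ in conditional expectation. ◀

► **Lemma 4.2.** *For every $k\ge0$ and $0<\rho\le1$ there is a number $B$ such that a $(k,\rho,B)$-instance exists for every $M$.*

It is essential that $B$ does not depend on $M$. The proof repeatedly adds one distant point, as in the lower bound of Karloff, Rabani and Ravid for superincreasing spaces [16]. An outer induction on $k$ prevents the algorithm from leaving a spare server at that point.

**Proof.** For $k=0$, use the single toll $(\{\rho\},1)$. For $k\ge1$, put $N=\lceil8/\rho\rceil$ and $\delta=2^{-N}$. By induction, let $\mathcal J$ be a $(k-1,\delta,B_0)$-instance of value $v_0$.

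Suppose that $\mathcal I$ is a $(k,\rho_1,B_1)$-instance of value $v_1$, with $\rho_1\ge\rho$. We construct a $(k,\rho_1-\delta,B_2)$-instance with $B_2=2(B_0+NB_1+1)$.

Let $\ell$ lie strictly to the right of all zones of $\mathcal I$ and $\mathcal J$. Let $\tau$ bound the sum of the amounts in either instance. For a sufficiently large $D\ge M\ell$, the new instance is as follows.

- The *opening* consists of $\lceil D/v_0\rceil$ copies of $\mathcal J$.
- Each of the *rounds* $1,\dots,N$ consists of $\lceil D/(2v_1)\rceil$ copies of $\mathcal I$, with the point $D$ added to every $Q$. After each of these rounds, a fair coin decides whether the sequence ends.
- Round $N+1$, if reached, is the single toll $(\{D\},D)$.

All copies and coins are independent.

*The online cost.* The *inner cost* consists of the tolls paid and the rightward movement of the clipped positions $\min(x,\ell)$. The *outer cost* is the rightward movement of the positions $\max(x,\ell)$. These add up to the total cost. Let $E$ be the event that some server is at or beyond $D$ at some toll after the opening.

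During the opening, say that the algorithm quits when all its servers are left of $\ell$. Until then, its rightmost server is in no zone, so its $k-1$ leftmost clipped positions pay the same tolls. Sorting the servers does not increase their total rightward movement. By Fact 4.1, the expected inner cost of the opening is therefore at least $D\Pr[\text{no quit}]-\tau$.

If the algorithm quits and $E$ occurs, the outer cost is at least $D-\ell$. Thus the outer cost and the inner cost of the opening have total expectation at least
$$(D-\ell)\Pr[E]-\tau.\tag{5}$$

Let $\pi_i$ be the probability that $E$ has not occurred by the end of round $i$, given that this round is played. Until $E$ occurs, the added zone $[D,MD]$ is unoccupied. Apply Fact 4.1 to the clipped positions, now quitting when $E$ occurs. It shows that round $i\le N$, if played, has expected inner cost at least $D\pi_i/2-\tau$. Round $N+1$, if played, has expected inner cost at least $D\pi_{N+1}$.

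Round $i$ is played with probability $2^{1-i}$, so the rounds contribute at least
$$D\Big(\sum_{i=1}^N2^{-i}\pi_i+2^{-N}\pi_{N+1}\Big)-2\tau=D(1-\Pr[E])-2\tau.\tag{6}$$
The equality follows by conditioning on the last round played, since the coin after a round is independent of everything before it. Adding (5) and (6), we may take the value to be $v=D-\ell-3\tau$.

*The offline cost.* If round $N+1$ is played, the offline server moves to $D$ just after the opening and stays there until the end. Otherwise it serves each copy separately. Using $\sum_{i\le N}i2^{-i}=2-(N+2)\delta$, its expected cost is at most
$$\delta D+\delta D+\rho_1D\Big(1-\frac{(N+2)\delta}2\Big)+O(1)\le(\rho_1-2\delta)D+O(1).$$
Here $O(1)$ does not depend on $D$, and the inequality uses $\rho_1(N+2)\ge8$. For large $D$ the cost is at most $(\rho_1-\delta)v$.

The amounts sum to at most $(B_0+NB_1+1)D+O(1)$, which is at most $B_2v$ for large $D$. Every $Q$ has at most $B_2$ elements. This completes the construction.

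To obtain a first instance $\mathcal I$, follow the opening directly by the toll $(\{D\},D)$. The same estimates give value $D-O(1)$ and offline cost at most $(1+\delta)D+O(1)$. For large $D$ this is a $(k,2,2B_0+2)$-instance. At most $2/\delta$ applications of the construction then bring the second parameter down to at most $\rho$. The resulting $B$ depends only on $k$ and $\rho$. ◀

### 4.2 Lower Bound for Horns

Changing the slope $\sigma$ in (1) costs little near the tip of a horn, where the displacement is small. It costs nothing far from the tip, where the horn is wide. It is expensive only in between. We superimpose such changes at many scales.

► **Lemma 4.3.** *Let $k\ge1$ and $M\ge5k$. Let $(Q,a)$ be a toll with $|Q|\le B$ and $5k\max Q\le1$. There is a finite sequence of horns, with $\eta$ as small as desired, such that:*

*(a) if $k$ servers serve it, and no server has its first coordinate in the zone at any of its requests, then they move a total distance of at least $a$;*

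*(b) for each $q\in Q$, one server that starts and ends at $(5kq,0)$ can serve it at cost at most $80k^2(2k+2)^Ba/M$.*

**Proof.** Write $Q=\{q_1<\dots<q_n\}$. All horns will have $\alpha=q_1$, $\beta=5kq_n$ and the same $\eta$. If $n=1$, then $[\alpha,\beta]$ lies in the zone, and the single horn with $\sigma=0$ suffices.

Let $n\ge2$. A number in $[\alpha,\beta]$ outside the zone lies in one of the gaps $G_i=(Mq_i,q_{i+1})$, where $1\le i<n$. Put
$$g_i=\tfrac12\eta Mq_iq_{i+1}.$$
Call $y/(\eta x)$ the *slope* of the point $(x,y)$. A point with $\alpha\le x\le\beta$ lies in the horn with parameter $\sigma$ exactly when its slope lies in $[\sigma,\sigma+w(x)/x]$. This interval has length between $x$ and $2x$.

We define sequences $C_i(\sigma)$ recursively. The sequence $C_0(\sigma)$ is the single horn with parameter $\sigma$. For $i\ge1$, the sequence $C_i(\sigma)$ has parts $j=0,\dots,k$. Part $j$ consists of $r_i$ copies of $C_{i-1}(\sigma-4jq_{i+1})$, where $r_1=1$ and $r_i=\lceil g_i/g_{i-1}\rceil$ for $i\ge2$. Since $M\ge5$, all parameters occurring in $C_i(\sigma)$ lie in
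$$[\sigma-5kq_{i+1},\ \sigma].\tag{7}$$
Choose a small $\eta$ for which $a/g_{n-1}$ is an integer. The required sequence consists of that many copies of $C_{n-1}(0)$. By (7), all its parameters lie in $[-1,0]$.

For (a), we prove the following by induction on $i$: if every request of a copy of $C_i(\sigma)$ is served at a point whose first coordinate is in $G_1\cup\dots\cup G_i$, then the servers move at least $g_i$ during that copy.

Suppose first that in some part no request is served in $G_i$. Then $i\ge2$, and by induction that part costs at least $r_ig_{i-1}\ge g_i$.

Otherwise, since there are $k+1$ parts, one server serves requests from two different parts at points over $G_i$. By (7) and $5kq_i\le q_{i+1}$, a point over $G_i$ that serves a request of part $j$ has slope in
$$[\sigma-(4j+1)q_{i+1},\ \sigma-(4j-2)q_{i+1}].$$
So the slopes $s,s'$ of the two points differ by at least $q_{i+1}$. Both slopes lie in $[-1,1]$. The first point has first coordinate $x>Mq_i$, so its distance from the line through the origin and the second point is
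$$\frac{\eta x|s-s'|}{\sqrt{1+\eta^2s'^2}}\ge g_i.$$
This completes the induction, and the case $i=n-1$ gives (a).

For (b), let $q=q_l$. The server keeps first coordinate $5kq_l$, where the interval of feasible slopes has length at least $5kq_l$. By (7), it can serve an entire copy of $C_{l-1}(\sigma)$ while standing at slope $\sigma$.

Each copy of $C_i$ with $i\ge l$ then accounts for a total change in slope of $8kq_{i+1}$, including the return to its initial slope. This costs
$$\eta\cdot5kq_l\cdot8kq_{i+1}\le80k^2g_i/M.$$
Let $S_i$ be $g_i$ times the number of copies of $C_i$ in the whole sequence. Then $S_{n-1}=a$. Also $S_{i-1}\le(2k+2)S_i$ for $i\ge2$, because $r_ig_{i-1}\le2g_i$. Hence $\sum_iS_i\le(2k+2)^Ba$, which proves (b). ◀

**Proof of Theorem 1.2.** Fix $0<\rho\le1$, and take $B$ from Lemma 4.2. Then choose $M\ge5k$ so large that $80k^2(2k+2)^BB/M\le\rho$. Take a $(k,\rho,B)$-instance, and scale its positions and amounts so that $5k\max Q\le1$ for every toll. Let $v$ be its value. Replace each toll by the block of horns from Lemma 4.3.

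A planar algorithm yields an online algorithm for the toll game as follows. On seeing a toll, simulate the corresponding block. If some server has its first coordinate in the zone at some request of the block, adopt the first coordinates of all servers at that request. Otherwise adopt their first coordinates at the end of the block, and pay the toll.

The movement of this algorithm is at most the planar cost. By Lemma 4.3(a), so is the total of the tolls that it pays. The expected planar cost is therefore at least $v/2$.

The planar offline server follows the offline path of the toll game, scaled by $5k$, along the horizontal axis. Within each block it uses Lemma 4.3(b). Its expected cost is at most $10k\rho v+\rho v$. Repeating the instance independently makes any additive constant negligible. So the competitive ratio is at least $1/((20k+2)\rho)$, and $\rho$ was arbitrary.

For the second statement, take $w(x)=x^2$ for $|x|\le1$ and $w(x)=2|x|-1$ elsewhere. Replace each horn $K$ by $f=8\psi$, where
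$$\psi(x,y)=\max\{0,\ \alpha-x,\ x-\beta,\ \eta\sigma x-y,\ y-\eta\sigma x-\eta w(x)\}.$$
Then $f$ vanishes on $K$ and is 16-Lipschitz. Also $f+8\eta x^2$ is convex, and we may take $8\eta\le\gamma$.

Any point reaches $K$ by moving at most $\psi$ horizontally and then at most $5\psi/2$ vertically. Hence $f\ge2\operatorname{dist}(\cdot,K)$. An algorithm for these functions therefore gives one for horns, with no greater cost, by sending its best server to $K$ and back at each request. ◀

### 4.3 The Classification

**Proof of Theorem 1.3.** If $F$ is convex, so is every member of $\mathcal C(F)$. One server is then $d$-competitive by [20].

Suppose that $F$ is a union of $m$ convex sets but is not convex. Every member of $\mathcal C(F)$ is compact and is a union of at most $m$ convex sets, so Theorem 1.1 applies.

Since $F$ is closed and not convex, some segment meets it in exactly its two endpoints. Hence $\mathcal C(F)$ contains every two-point set. Adding a parallel segment and intersecting with an interval produces every union of two closed intervals on a line. By [9, Lemma 2.3], stated in Section 1.1, one server is not competitive.

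Finally, suppose that $F$ is not a finite union of convex sets. We claim that, in suitable affine coordinates on some plane, there are a rectangle and a $C^2$ function $b$ with $b''(0)>0$ as follows. The graph of $b$ crosses the rectangle from left to right, with $(0,b(0))$ in its interior. Within the rectangle, $F$ contains the graph and nothing above it.

*Case 1: $F$ is planar and semialgebraic.* We use cylindrical decomposition [6]. Finitely many vertical lines cut the plane into open strips, in each of which $F$ is a finite union of disjoint bands $\{a_j(x)\le y\le b_j(x)\}$. The functions $a_j\le b_j$ are analytic, and their second derivatives have constant sign. The vertical lines themselves meet $F$ in finitely many intervals.

If every $a_j''\ge0$ and every $b_j''\le0$, then all bands are convex, contrary to assumption. So, after a reflection if necessary, some $b_j''$ is positive. A small rectangle around a point of its graph proves the claim.

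*Case 2: $F$ has $C^2$ boundary.* Near each boundary point, $F$ is the region below the graph of a $C^2$ function. If all these functions have negative semidefinite Hessians, then $F$ is locally convex. Tietze's theorem [22] says that a closed, connected, locally convex subset of $\mathbb R^d$ is convex. Each of the finitely many components of $F$ would then be convex, contrary to assumption. So one of the functions has a positive second derivative in some direction, and the corresponding vertical plane proves the claim.

Now intersect $F$ with the rectangle, and add the segment from $(0,0)$ to $(0,-1)$. For a small $\delta>0$, intersect the result with
$$\{0\le x\le\delta,\ \ y\ge b(0)+b'(0)x\}.$$
This leaves exactly the region between the graph of $b$ and its tangent line. By Taylor's theorem, an affine map takes this region to $\{0\le x\le1,\ 0\le y\le w(x)\}$ with $x^2\le w(x)\le2x^2$.

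Hence $\mathcal C(F)$ contains all the horns (1) for this $w$, in a fixed plane through the origin. Projecting the servers orthogonally onto that plane does not increase their cost, so Theorem 1.2 applies. ◀

Theorem 1.3 does not cover all semialgebraic sets in dimension three or more, and we leave their classification open. We also conjecture that the doubly exponential dependence on $d$ in Theorem 1.1 is not necessary.

## References

1. N. Alon, I. Bárány, Z. Füredi, and D. J. Kleitman. Point selections and weak ε-nets for convex hulls. *Combin. Probab. Comput.*, 1, 1992.
2. L. L. H. Andrew, S. Barman, K. Ligett, M. Lin, A. Meyerson, A. Roytman, and A. Wierman. A tale of two metrics: Simultaneous bounds on competitiveness and regret. In *COLT*, 2013.
3. A. Antoniadis and K. Schewior. A tight lower bound for online convex optimization with switching costs. In *WAOA*, 2017.
4. C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing convex bodies with linear competitive ratio. In *SODA*, 2020.
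5. N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. In *APPROX/RANDOM*, pages 96–109, 2015.
6. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
7. S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. In *SODA*, 2019.
8. S. Bubeck, C. Coester, and Y. Rabani. The randomized k-server conjecture is false! In *STOC*, 2023.
9. S. Bubeck, Y. Rabani, and M. Sellke. Online multiserver convex chasing and optimization. In *SODA*, 2021. Numbering as in arXiv:2004.07346.
10. A. Celli, V. Cini, N. Draganić, M. Eliáš, Y. Huang, P. Lou, G. Malavolta, E. Orsini, and L. Sanità. A competitive algorithm for generalized k-server. arXiv:2612.40044.
11. N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670.
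12. C. Coester, Y. Huang, and M. Mitzenmacher. Competitive online clustering with movement cost. arXiv:2610.22824.
13. C. Coester and A. Tudose. Chasing small sets optimally against adaptive adversaries. arXiv:2605.10927.
14. J. Friedman and N. Linial. On convex body chasing. *Discrete Comput. Geom.*, 9, 1993.
15. P. Hartman. On functions representable as a difference of convex functions. *Pacific J. Math.*, 9, 1959.
16. H. Karloff, Y. Rabani, and Y. Ravid. Lower bounds for randomized k-server and motion-planning algorithms. *SIAM J. Comput.*, 23, 1994.
17. D. C. Kay and M. D. Guay. Convexity and a certain property $P_m$. *Israel J. Math.*, 8, 1970.
18. Y. Lin, G. Goel, and A. Wierman. Online optimization with predictions and non-convex losses. *Proc. ACM Meas. Anal. Comput. Syst.*, 4, 2020.
19. R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking & Finance*, 26, 2002.
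20. M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.
21. D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 28, 1985.
22. F. A. Valentine. *Convex Sets*. McGraw-Hill, 1964.
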